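\documentclass[12pt]{amsart}
\usepackage{geometry}
\usepackage{amssymb}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\comp}{comp}
\DeclareMathOperator{\un}{un}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title[Seidel determinants at every edge density]{Determinants of Seidel matrices and Ghorbani's conjecture at every edge density}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Seidel matrix of a graph $G$ with adjacency matrix $A$ is $S(G)=J-I-2A$. We prove that, among the graphs on $n$ labelled vertices with exactly $m$ edges, the proportion with $|\det S(G)|\geq n-1$ tends to one as $n\to\infty$, uniformly in $m$. We also find the typical exponential growth rate of $|\det S(G)|$ for every $m$. When $2m/n\to c\in(0,\infty)$ the rate is $\int\log|1+2x|\,d\mu_c(x)$, where $\mu_c$ is the limiting spectral measure of the Erd\H{o}s--R\'enyi graph with mean degree $c$.
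\end{abstract}

\maketitle

Let $G$ be a simple graph on $[n]=\{1,\dots,n\}$ with adjacency matrix $A(G)$. Its Seidel matrix is $S(G)=J-I-2A(G)$, where $J$ has every entry equal to $1$. Write $\lambda_1,\dots,\lambda_n$ for the eigenvalues of $S(G)$. Haemers \cite{Haemers} conjectured that $\sum_i|\lambda_i|\geq 2n-2$, and this was proved in \cite{Ak}. Before that, Ghorbani \cite{Ghorbani} had shown that each of the following two statements implies the other:
\begin{enumerate}
\item $|\det S(G)|\geq n-1$,
\item $\sum_{i}|\lambda_i|^a\geq (n-1)^a+n-1$ for all $0<a<2$.
\end{enumerate}
They fail for some graphs, and he conjectured that they hold for almost all graphs. Rizzolo \cite{Rizzolo} proved this, together with the bound $|\det S(G)|\geq n^{an}$ for almost all $G$ and any fixed $a<1/2$. (The main theorem of \cite{Rizzolo} is printed without the absolute value, but its proof concerns $|\det S(G)|$. The absolute value is needed, since complementation changes the sign when $n$ is odd.)

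Almost all graphs have edge density close to $1/2$, so that theorem says nothing about other densities. Here we prove that the conjecture holds separately for every number of edges, and we determine the exponential growth rate of the determinant in every case.

For dense Wigner matrices the logarithm of the determinant obeys a central limit theorem \cite{TaoVu, BM}, which is much finer than a growth rate. The growth rate of the expected absolute determinant is known for Erd\H{o}s--R\'enyi graphs whose mean degree is at least a power of $n$ \cite{BBM}. Least singular value bounds for adjacency matrices are available down to mean degree about $\log n$ \cite{BR}. The main new case is therefore that of bounded or slowly growing degree. There the limiting spectral measure is known, but one exponentially small eigenvalue would be enough to change the growth rate.

The closest earlier work is that of Sah, Sahasrabudhe and Sawhney \cite{SSS}. They treat $\log|\det(A-zI)|$ for \emph{directed} random graphs of constant mean degree and \emph{almost every} $z\in\mathbb{C}$. We take from them the plan of adding vertices one at a time, following a product of singular values along a random walk, and using unique neighbours to show that approximate null vectors are spread out. That plan builds on the rank arguments of \cite{CTV}, and the device of adding high degree vertices last appears in \cite{FKSS}. Our matrix is symmetric, and there is no parameter $z$ over which to average. In place of a generic $z$ we use arithmetic, in the spirit of L\"uck \cite{Luck}. For every graph $H$ the matrix $M(H)=I+2A(H)$ is the identity modulo $2$, so
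\begin{equation}\label{eq odd}
|\det M(H)|\geq 1.
\end{equation}

Let $G_{n,m}$ be a uniformly random graph on $[n]$ with $m$ edges, and put
\[ p=m\Big/\binom n2,\qquad d=np,\qquad v=np(1-p).\]
We write $G(n,p)$ for the graph whose edges appear independently with probability $p$. If $np\to c\in(0,\infty)$, then the empirical spectral distribution of $A(G(n,p))$ converges weakly in probability to a deterministic measure $\mu_c$ \cite{KSV, BL}. Define
\[ h(c)=\int\log|1+2x|\,d\mu_c(x),\qquad h(0)=0.\]

\begin{theorem}\label{thm main}
We have
\[\lim_{n\to\infty}\ \min_{0\leq m\leq\binom n2}\P\big(|\det S(G_{n,m})|\geq n-1\big)=1.\]
\end{theorem}

Averaging over $m$ gives the same conclusion for $G(n,p)$ with an arbitrary $p=p(n)\in[0,1]$, and $p=1/2$ is Rizzolo's theorem. We deduce Theorem \ref{thm main} from the following asymptotics. Complementation replaces $S$ by $-S$, so it is enough to consider $p\leq 1/2$.

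\begin{theorem}\label{thm growth}
Let $n\to\infty$, possibly along a subsequence, and let $m=m(n)\leq\frac12\binom n2$. Write $S=S(G_{n,m})$. Then the following hold, with each $o(1)$ tending to $0$ in probability.
\begin{enumerate}
\item[(a)] If $d\to0$, then $\log|\det S|=\log(n-1)+(1+o(1))\,m\log 3$.
\item[(b)] If $d\to c\in(0,\infty)$, then $n^{-1}\log|\det S|=h(c)+o(1)$, and $h(c)>0$.
\item[(c)] If $d\to\infty$, then $n^{-1}\log|\det S|=\frac12\log(4v/e)+o(1)$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm main}]
Let $m(n)\leq\frac12\binom n2$ attain the minimum. Every subsequence has a further subsequence along which $d$ converges in $[0,\infty]$. Along it, Theorem \ref{thm growth} shows that the probability tends to $1$.
\end{proof}

We turn to Theorem \ref{thm growth}. From now on $G=G_{n,m}$, $S=S(G)$, $M=M(G)$ and $p\leq1/2$, and \emph{whp} means with probability tending to $1$. Standard facts on the components and short cycles of $G_{n,m}$, and Chernoff's bounds, can be found in \cite{JLR}. Since $S=J-M$,
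\begin{equation}\label{eq rank one}
|\det S|=|\det M|\cdot|\one^TM^{-1}\one-1|.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm growth}(a)]
If $m=0$ then $|\det S|=n-1$, so let $m\geq1$. Whp $G$ is a forest. A tree $T$ on $t\geq2$ vertices has $\tr M(T)^2\leq 9t$. By the arithmetic-geometric mean inequality and \eqref{eq odd},
\[1\leq|\det M(T)|\leq3^t,\qquad \|M(T)^{-1}\|\leq\Big(\frac{9t}{t-1}\Big)^{(t-1)/2}\leq3^t.\]
The expected number of tree components on $t$ vertices is at most $\binom nt t^{t-2}p^{t-1}\leq ne^td^{t-1}$. So the sum of $t3^t$ over tree components with $t\geq3$ has expectation $O(nd^2)=o(m)$. An isolated edge has $|\det M|=3$. It follows that whp $\log|\det M|=(1+o(1))m\log3$ and $\one^TM^{-1}\one=n+O(m)$. Now apply \eqref{eq rank one}.
\end{proof}

In the remaining cases $d\to c\in(0,\infty]$. Put $\rho=\sqrt{1+4v}$. If $c<\infty$, let $\nu$ be the law of $|1+2x|/\sqrt{1+4c}$ under $\mu_c$. If $c=\infty$, let $\nu$ be the law of $|x|$ under the semicircle distribution on $[-2,2]$. Put $\ell=\int\log x\,d\nu(x)$, which is $h(c)-\frac12\log(1+4c)$ in the first case and $-1/2$ in the second. We must prove that $n^{-1}\log|\det(S/\rho)|\to\ell$. The upper bound is easy.

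\begin{lemma}\label{lem upper}
The empirical distribution of the singular values of $S/\rho$ converges weakly in probability to $\nu$, and whp $n^{-1}\log|\det(S/\rho)|\leq\ell+o(1)$. If $c<\infty$, then $h(c)\geq\frac12ce^{-2c}\log3$. In particular $\log x$ is $\nu$-integrable.
\end{lemma}

\begin{proof}
The matrix $J$ has rank one and does not affect weak limits. For $G(n,p)$ the convergence is therefore the definition of $\mu_c$ when $c<\infty$, and the semicircle law for $A/\sqrt v$ when $c=\infty$ \cite{TVW}. The two random graphs can be coupled to differ in $O(\sqrt m)$ edges on average. The squared Hilbert--Schmidt distance between the two matrices $S/\rho$ is then $o(n)$ whp, so the Hoffman--Wielandt inequality transfers the limit to $G$.

The largest singular value of $S$ is at most $n$, and the squares of the others sum to at most $\|S-(1-2p)J\|_{HS}^2\leq n\rho^2$. So for each $a>0$, whp
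\[n^{-1}\log|\det(S/\rho)|\leq\int\log\max(x,a)\,d\nu(x)+o(1).\]
Let $a\to0$. When $c<\infty$ the same argument applies to $M$. Whp $G$ has $(\frac12ce^{-2c}+o(1))n$ isolated edges, each contributing a factor $3$ to $|\det M|$. The rest of $G$ contributes at least $1$ by \eqref{eq odd}. This gives the lower bound on $h(c)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm growth}(b) for $c\leq1$]
We bound the two factors in \eqref{eq rank one} from below. Given $\epsilon>0$, there is an $s$ such that whp the components with more than $s$ vertices have at most $\epsilon n$ vertices and at most $\epsilon n$ edges in total. By \eqref{eq odd} there is an $a\in(0,1)$ such that all singular values of $M(H)$ exceed $a$ whenever $H$ has at most $s$ vertices. On the large components use \eqref{eq odd} and $\log\max(x,a)\leq x^2$. Summing over the singular values $x$ of $M$, we get whp
\[\log|\det M|\geq\sum_x\log\max(x,a)-9\epsilon n\geq(h(c)-10\epsilon)n.\]

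For the second factor, let $n_1,n_2,n_3$ count the components that are paths on $1,2,3$ vertices. Condition on all other components. Then $(n_1,n_2,n_3)$ lies on a fixed line with direction $(1,-2,1)$, and its law is proportional to $(n_1!\,n_2!\,n_3!\,2^{n_2+n_3})^{-1}$. One step along the line multiplies the probability by
\[\frac{2n_2(n_2-1)}{(n_1+1)(n_3+1)}.\]
Whp $(n_1,n_2,n_3)/n=(e^{-c},\frac12ce^{-2c},\frac12c^2e^{-3c})+o(1)$. From such a point the ratio is $1+o(1)$ for any fixed number of steps, so the point has conditional probability $o(1)$. The three paths contribute $1$, $2/3$ and $5/7$ to $\one^TM^{-1}\one$, so each step increases this quantity by $8/21$. At most one point of the line can therefore have $|\one^TM^{-1}\one-1|<4/21$, and whp it does not occur.
\end{proof}

It remains to prove the lower bound when $c\in(1,\infty]$, and we may assume $d\geq1$. We will remove a small proportion of the vertices, discard the smallest singular values of what is left, and recover them as the vertices are put back.

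Let $\delta\leq1/10$ be a small constant depending only on $c$, with $\delta=1/10$ if $c=\infty$. Let $K\geq100$ be a large constant. Set
\[(t_*,k)=\begin{cases}(\delta n,\ \lceil K/\delta\rceil)&\text{if }c<\infty,\\ (Kn/d,\ \lceil d/10\rceil)&\text{if }c=\infty.\end{cases}\]
In both cases, for large $n$,
\begin{equation}\label{eq params}
2K\leq t_*\leq\delta n,\qquad k\geq K,\qquad kt_*/n\geq K/10.
\end{equation}
Put $\alpha=1/20$ and $W=\{1,\dots,\lfloor(1-\delta)n\rfloor\}$. A \emph{unique neighbour} of $T\subseteq[n]$ is a vertex of $W\setminus T$ with exactly one neighbour in $T$. Let $\un(T)$ be the number of these, and let $\comp(T)$ be the number of components of $G[T]$. A set $T$ \emph{blocks} an ordered pair $(a,b)$ of distinct vertices of $W$ if every component of $G[T]$ meets $\{a,b\}$ and every unique neighbour of $T$ belongs to $\{a,b\}$. The pair is \emph{free} if no $T$ with $1\leq|T|\leq t_*$ blocks it.

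\begin{lemma}\label{lem graph}
There are an absolute constant $C_0$ and constants $c_0=c_0(c,K)>0$ and $c_1=c_1(c)\in(0,1)$ such that whp all of the following hold.
\begin{enumerate}
\item[(i)] If $1\leq|T|\leq t_*$, then $\comp(T)+\un(T)\geq d|T|(|T|/n)^\alpha$.
\item[(ii)] The degrees in any nonempty set $X$ sum to at most $C_0d|X|(n/|X|)^\alpha$.
\item[(iii)] Let $n/2\leq N\leq n$ and $|B|\leq2t_*$. For each parity, at least $c_0n$ vertices $u\leq n/2$ lie outside $B$, have no neighbour in $B$, and have a number of neighbours in $[N]$ of that parity.
\item[(iv)] There are at least $c_1n^2$ free pairs.
\end{enumerate}
\end{lemma}

\begin{proof}
The probability that $G(n,p)$ has exactly $m$ edges is of order $m^{-1/2}$. So for (i)--(iii) it suffices to show that the failure probability in $G(n,p)$ is $o(n^{-1})$.

(i) Let $|T|=t$, $x=t/n$ and $w=dtx^\alpha$. We may assume $w>1$, which gives $dt\geq n^{1/21}$. There are at most $t^{t-j}$ forests on $t$ vertices with $j$ specified roots. So for $j\leq w$, the expected number of $t$-sets with $j$ components is at most
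\[\binom nt\binom tj(tp)^{t-j}\leq(ed)^t(en/j)^j\leq(ed)^t(en/w)^w\leq(ed)^t(ex^{-1-\alpha})^w.\]
The variable $\un(T)$ is independent of $G[T]$ and binomial, with mean
\[\lambda=|W\setminus T|\,tp(1-p)^{t-1}\leq dt.\]
If $c<\infty$, then $\lambda\geq(1-3\delta)(1-d\delta)dt$ and $1+\log c<c$. If $c=\infty$, then $\lambda\geq4^{-K}dt/2$ and $\log(ed)=o(d)$. In both cases
\begin{equation}\label{eq first moment}
(ed)^te^{-\lambda}\leq e^{-2c_2dt}
\end{equation}
for a constant $c_2>0$, which for $c<\infty$ does not depend on $\delta$ once $\delta$ is small.

We have $x\leq\delta$ if $c<\infty$, and $x=o(1)$ if $c=\infty$. So $x$ is as small as we wish. In particular $w\leq\min(\lambda,n)$, and Chernoff's bound gives $\P(\un(T)\leq w)\leq e^{-\lambda}(ex^{-\alpha})^w$. The probability that (i) fails for some $t$-set is thus at most
\[te^{-2c_2dt}(e^2x^{-1-2\alpha})^{dtx^\alpha}\leq te^{-c_2dt}\leq n\exp(-c_2n^{1/21}).\]

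(ii) Let $|X|=t$ and $y=\frac12C_0(n/t)^\alpha$, with $C_0$ so large that $y\geq e^2+2\log(en/t)$. The number of edges meeting $X$ is binomial with mean at most $dt$, so it exceeds $ydt$ with probability at most $e^{-yt}$. A union bound gives $\sum_te^{-yt/2}\leq n\exp(-n^\alpha)$.

(iii) Fix $N$, $B$ and the parity. Choose a set $X$ of $\lfloor n/4\rfloor$ vertices $u\leq n/2$ outside $B$, and condition on $G[X]$. The vertices of $X$ then have the required property independently. As $|[N]\setminus(B\cup X)|\geq n/20$, each has it with probability at least $4^{-2pt_*}(1-e^{-1/10})/2$. This is bounded below by an absolute constant if $c<\infty$ and $\delta$ is small, and by a function of $K$ if $c=\infty$. The number of sets $B$ is $\exp(O(\delta\log(1/\delta))n)$ in the first case and $e^{o(n)}$ in the second. Chernoff's bound and a union bound give (iii).

(iv) An event that depends on at most half of the vertex pairs is at most a constant times as likely in $G_{n,m}$ as in $G(n,p)$, because the number of edges among the other pairs has atoms of size $O(m^{-1/2})$. Fix $(a,b)$. A blocking $t$-set $T$ has a spanning forest rooted at $T\cap\{a,b\}$ and satisfies $\un(T)\leq2$. These conditions involve only pairs meeting $T$. In $G(n,p)$ the expected number of such forests on $t$ vertices is at most $3(ed)^t$, and $\P(\un(T)\leq2)=O((dt)^2e^{-\lambda})$. By \eqref{eq first moment}, some $t$-set blocks $(a,b)$ in $G$ with probability $O((dt)^2e^{-2c_2dt})$. If $c=\infty$ the sum over $t$ is $o(1)$, so whp all but $o(n^2)$ pairs are free.

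If $c<\infty$, let $t_0\to\infty$ slowly. Whp all but $o(n^2)$ pairs $(a,b)$ have two properties: no set of size between $t_0$ and $t_*$ blocks them, and the balls of radius $t_0$ about $a$ and $b$ induce disjoint trees. Suppose that such a pair is blocked by a nonempty $T$ with $|T|<t_0$, and say $a\in T$. Every outside neighbour of the component of $a$ in $G[T]$ has exactly one neighbour in $T$ and differs from $a$ and $b$. Hence it is not in $W$. The component of $a$ in $G[W]$ therefore has fewer than $t_0$ vertices. But we may assume $c(1-\delta)>1$, so whp $G[W]$ has a component of linear size. All but $o(n^2)$ of the pairs in it are free.
\end{proof}

We now choose the vertices to remove. Let $\deg^-(u)$ be the number of neighbours of $u$ in $[u-1]$, and call $u$ \emph{eligible} if $k\leq\deg^-(u)\leq u-1-k$. Let $\gamma>0$ be small in terms of $c$ and $K$, let $q=\lfloor\gamma n\rfloor$, and let $u_1>\dots>u_q$ be the last $q$ eligible vertices. Whp they exist and
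\begin{equation}\label{eq hubs}
u_q>(1-\delta)n,\quad\text{and at most $t_*/2$ ineligible vertices come after $u_q$.}
\end{equation}
Indeed, if $c<\infty$, then in $G(n,p)$ the last $\lfloor t_*/2\rfloor$ vertices are eligible independently, each with probability bounded below. So at least $q$ of them are eligible, except with exponentially small probability. If $c=\infty$, then Chernoff's bound for hypergeometric variables shows that the expected number of ineligible vertices outside $W$ is $ne^{-\Omega(d)}=o(t_*)$.

We work on the event \eqref{eq hubs}. For $0\leq j\leq q$, let
\[H_j=G-\{u_1,\dots,u_j\},\qquad S_j=S(H_j).\]
For $j\geq1$ the set $P_j=[u_j-1]$ satisfies $W\subseteq P_j\subseteq V(H_j)$ and $|V(H_j)\setminus P_j|\leq t_*/2$. Put
\[\theta_r=\exp\big(-(n/r)^{1/3}\big).\]
Let $Y$ be a matrix with $r$ orthonormal columns and rows $y_a\in\mathbb{R}^r$, $a\in V(H_j)$. We call $Y$ \emph{spread} if every closed ball of radius $\theta_r$ omits more than $t_*$ of its rows.

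\begin{lemma}\label{lem spread}
Let $\gamma$ be small and $n$ large, and assume \eqref{eq hubs} and parts (i)--(iii) of Lemma \ref{lem graph}. Let $1\leq j\leq q$, and let $Y$ have $r\leq\min(2\gamma n,n/\sqrt d)$ orthonormal columns. Suppose that every row of $S_jY$ has norm at most $\theta_r$, where for $r=1$ we allow two exceptional rows indexed by a free pair. Then $Y$ is spread.
\end{lemma}

\begin{proof}
Put $L=(2n/r)^\alpha$, which is large because $\gamma$ is small, and $D=d(n/r)^2\leq(n/r)^4$. Call a vertex \emph{heavy} if its degree in $G$ exceeds $D$. At most $r^2/n$ vertices are heavy.

Suppose that all rows outside a set $B_0$ with $|B_0|\leq t_*$ are within $\theta_r$ of a point $z$. Apply (iii) with $N=u_j-1$ and $B=B_0\cup(V(H_j)\setminus P_j)$. We get two vertices outside $B_0$, neither heavy nor exceptional, that have no neighbours in $B_0$ and have different degrees in $H_j$. Write $\bar y=\sum_ay_a$. Row $a$ of $S_jY$ is $\bar y-y_a-2\sum_{b\sim a}y_b$, so at both vertices
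\[|\bar y-(1+2\deg_{H_j}(a))z|\leq(2+2D)\theta_r.\]
Hence $|z|\leq(2+2D)\theta_r$ and $|\bar y|\leq(2+2D)^2\theta_r$. With $\theta'=20D^2\theta_r$, it follows that $|y_a|<\theta'$ outside $B_0$, and that the nonexceptional rows of $M(H_j)Y$ have norm at most $\theta'$.

Let $\Lambda=\exp(L^{3/2})$ and $\tau\geq\Lambda\theta'$, and set
\[T=\{a:|y_a|\geq\tau\},\qquad X=\{a:\tau/\Lambda\leq|y_a|<\tau\}.\]
Note that $T\subseteq B_0$, so $|T|\leq t_*$. We claim that
\begin{equation}\label{eq grow}
|T|\geq r/2\quad\text{implies}\quad|X|\geq|T|/L^3.
\end{equation}

Consider the components of $G[T]$ with at most $8L$ vertices, and the singletons formed by unique neighbours of $T$. Call one of these sets a \emph{witness} if it contains no heavy or exceptional vertex. Witnesses are disjoint subsets of $V(H_j)$, and there are at least $d|T|/(8L)$ of them. To see this, note that (i) gives $\comp(T)+\un(T)\geq d|T|/L$. At most $|T|/(8L)$ components are too large, at most $r^2/n\leq|T|/(8L)$ vertices are heavy, and at most two are exceptional. This proves the count if there are no exceptional rows, or if $d|T|\geq8L$. Otherwise $r=1$ and $|T|\leq d|T|<8L$. Then no vertex is heavy, no component is too large, and freeness supplies the one witness needed.

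Every witness meets $X$ or has a neighbour in $X$. If this failed for a unique neighbour, its row of $M(H_j)Y$ would give $2\tau\leq(2+2D)\tau/\Lambda$, which is false. Suppose it failed for a component $C$, and let $Y_C$ consist of the rows indexed by $C$. Then the rows of $M(G[C])Y_C$ have norm at most $(1+2D)\tau/\Lambda$. By \eqref{eq odd}, $\|M(G[C])^{-1}\|\leq(2|C|)^{|C|}$. Since $\log D=O(\log L)$, we reach the contradiction
\[\tau\leq\|Y_C\|_{HS}\leq(16L)^{8L}\sqrt{8L}\,(1+2D)\tau/\Lambda<\tau.\]

Now (ii) gives $d|T|/(8L)\leq(C_0+1)d|X|(n/|X|)^\alpha$. As $(n/|T|)^\alpha\leq L$, this yields $(|X|/|T|)^{1-\alpha}\geq1/(8(C_0+1)L^2)$, which proves \eqref{eq grow} for large $L$.

Since $\sum_a|y_a|^2=r$ and $|y_a|\leq1$, at least $r/2$ rows have norm at least $\tau_0=\sqrt{r/(2n)}$. Starting at $\tau_0$, we may apply \eqref{eq grow} a total of $\lceil L^4\rceil$ times, because
\[\tau_0\Lambda^{-\lceil L^4\rceil}\geq\exp(-L^6)=\exp\big(-(2n/r)^{3/10}\big)\geq\theta'.\]
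We obtain at least $(r/2)(1+L^{-3})^{L^4}\geq(r/2)e^{L/2}>(r/2)L^{20}=n$ rows, which is absurd.
\end{proof}

Call $H_j$ \emph{tame} if the implication in Lemma \ref{lem spread} holds for it with no exceptional rows, and also holds, with $r=1$, for at least $c_1n^2$ choices of an exceptional ordered pair in $W$. Tameness depends on $H_j$ alone. By Lemmas \ref{lem graph} and \ref{lem spread}, whp $H_1,\dots,H_q$ are all tame.

Next we describe the effect of putting a vertex back. For a square matrix $U$, let $\pi_r(U)$ be the product of its singular values with the $r$ smallest left out.

\begin{lemma}\label{lem border}
Let $U$ be a real symmetric matrix and $U'=\left(\begin{smallmatrix}U&\xi\\ \xi^T&0\end{smallmatrix}\right)$. For a matrix $Y$ put $g(Y)=\max(\|UY\|,|Y^T\xi|)$. Let the columns of $Y$ be orthonormal eigenvectors for the $r\geq1$ eigenvalues of $U$ of least modulus. Then
\[\pi_{r+1}(U')\geq\pi_r(U)\qquad\text{and}\qquad\pi_r(U')\geq\pi_r(U)g(Y).\]
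If the columns of $Y$ are split into nonempty blocks $Y'$ and $Y''$, then
\[\pi_{r-1}(U')\geq\pi_r(U)g(Y')g(Y'').\]
\end{lemma}

\begin{proof}
If $E$ and $F$ each have $i$ orthonormal columns, the product of the $i$ largest singular values of $U'$ is at least $|\det(E^TU'F)|$. Taking both to consist of the remaining eigenvectors of $U$ gives the first inequality.

For the third, let $e$ be the new coordinate vector. If $g(Y')=\|UY'\|$, append to both $E$ and $F$ a column $y'$ of $Y'$ with $|Uy'|=g(Y')$. Otherwise take a unit vector $y'$ in the column space of $Y'$ with $\langle y',\xi\rangle=g(Y')$, and append $y'$ to $E$ and $e$ to $F$. Do the same for $Y''$ with the roles of $E$ and $F$ exchanged. The column spaces of $Y'$ and $Y''$ are orthogonal and invariant under $U$. So the row $y'$ and the column $y''$ of $E^TU'F$ vanish off the diagonal, and their diagonal entries have modulus $g(Y')$ and $g(Y'')$. Expanding along them gives the result. The second inequality is the same argument with one block.
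\end{proof}

Given all the numbers $\deg^-(u)$, the neighbourhoods of the vertices $u$ in $[u-1]$ are independent uniform subsets of the given sizes. Let $\F_j$ be generated by all these numbers, and by these neighbourhoods for $u\notin\{u_1,\dots,u_j\}$. It determines $H_j$ and the edges from $u_j$ to $V(H_j)\setminus P_j$.

Given $\F_j$, sample the neighbourhood of $u_j$ in $P_j$ as follows. Choose $k$ disjoint ordered pairs $(a_i,b_i)$ in $P_j$ uniformly, then $\deg^-(u_j)-k$ further vertices uniformly, and finally one vertex from each pair. Eligibility makes this possible. Up to the order of the vertices, $S_{j-1}$ is $S_j$ bordered by a column
\[\xi=\xi_0+\sum_{i=1}^k\zeta_i(e_{a_i}-e_{b_i}),\]
where the $\zeta_i$ are independent uniform signs, independent of $\xi_0$ and of the pairs.

We use three estimates. First, let $f$ be a $[0,1]$-valued function with mean $\beta$ on the ordered pairs of distinct elements of an $N$-set. For $k$ uniform disjoint pairs, the variance of $\sum_if(a_i,b_i)$ is at most $k\beta+O((k\beta)^2/N)$. Therefore
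\begin{equation}\label{eq pairs}
\P\Big(\sum_if(a_i,b_i)<k\beta/2\Big)\leq\frac4{k\beta}+O(1/N).
\end{equation}
Second, if at least $t$ of the vectors $z_i\in\mathbb{R}^r$ have norm at least $\theta$, then $\sum_i\zeta_iz_i$ lies in a given open ball of radius $\theta$ with probability $O(t^{-1/2})$, uniformly in $r$. This is Kleitman's theorem \cite{Kleitman}. Third, suppose that a multilinear quadratic polynomial in the $\zeta_i$ has $t$ quadratic monomials on pairwise disjoint variables, each with a coefficient of modulus at least $2\theta$. Then it lies in $(-\theta,\theta)$ with probability $O(t^{-1/16})$. This is due to Razborov and Viola \cite{RV}; see also \cite[Theorem 1.3]{MNV}.

\begin{lemma}\label{lem step}
Let $\epsilon>0$. Take $K$ large in terms of $c$ and $\epsilon$, then $\gamma$ small, then $n$ large. Condition on $\F_j$, where $1\leq j\leq q$, and suppose that \eqref{eq hubs} holds and $H_j$ is tame. Each of the following has probability at least $1-\epsilon$.
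\begin{enumerate}
\item[(a)] For a given matrix $Y$ with $r\leq2\gamma n$ orthonormal columns,
\[\max(\|S_jY\|,|Y^T\xi|)\geq\rho\exp\big(-(n/r)^{1/2}\big).\]
\item[(b)] $|\det S_{j-1}|\geq\theta_1^3\,\pi_1(S_j)/n$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Write $Y^T\xi=z_0+\sum_i\zeta_iz_i$, where $z_i=y_{a_i}-y_{b_i}$ for $i\geq1$.

Suppose first that $r\leq n/\sqrt d$. Then $\rho\leq3n/r$, so it is enough to bound the maximum below by $\theta_r$. We may assume $\|S_jY\|\leq\theta_r$, and then $Y$ is spread. Thus a proportion at least $t_*/(2n)$ of the pairs in $P_j$ have $|y_a-y_b|>\theta_r$. By \eqref{eq params} and \eqref{eq pairs}, with probability $1-O(1/K)$ at least $K/40$ of $z_1,\dots,z_k$ have norm greater than $\theta_r$. Kleitman's theorem finishes this case.

Now suppose that $r>n/\sqrt d$. As $\gamma$ is small, this forces $c=\infty$, and so $t_*=o(r)$. We have $|y_a-y_b|^2\leq2$, and its mean over the pairs in $P_j$ is
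\[\frac2{|P_j|-1}\bigg(\sum_{a\in P_j}|y_a|^2-\frac1{|P_j|}\Big|\sum_{a\in P_j}y_a\Big|^2\bigg)\geq\frac2n\Big(r-\frac{t_*}2-1\Big)\geq\frac rn.\]
Since $kr/n\to\infty$, \eqref{eq pairs} gives $\sum_{i\geq1}|z_i|^2\geq kr/(2n)$ with probability $1-o(1)$. The pairs are disjoint, so $\sum_{i\geq1}\langle z_i,w\rangle^2\leq2|w|^2$ for every $w$. Over the signs, $|Y^T\xi|^2$ therefore has mean $\sum_{i\geq0}|z_i|^2$ and variance
\[4\sum_{i\geq1}\langle z_0,z_i\rangle^2+4\sum_{1\leq i<i'}\langle z_i,z_{i'}\rangle^2\leq8\sum_{i\geq0}|z_i|^2.\]
By Chebyshev's inequality, $|Y^T\xi|^2\geq kr/(4n)\geq\rho^2r/(200n)$ with probability $1-o(1)$. This suffices because $n/r$ is large.

(b) Write $\theta=\theta_1$. We may assume $\pi_1(S_j)>0$. Put $Z=\adj(S_j)/\pi_1(S_j)$, so that $|\det S_{j-1}|=\pi_1(S_j)|\xi^TZ\xi|$. Let $s$ be the least singular value of $S_j$, with unit eigenvector $y$. Then $Zy=\pm y$ and $S_jZ=\pm sI$. Call a pair $(a,b)$ in $P_j$ \emph{rich} if the vector $x=Z(e_a-e_b)$ has $|x|\geq\theta^2/n$ and $x/|x|$ is spread.

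If $s\leq\theta^2$, then $y$ is spread, so a proportion at least $t_*/(2n)$ of the pairs have $|y_a-y_b|>\theta$. For these, $|x|\geq|\langle x,y\rangle|>\theta$, and the entries of $S_jx/|x|$ have modulus at most $s/\theta\leq\theta$. Hence they are rich. If $s>\theta^2$, then every pair has $|x|\geq|S_jx|/n\geq\theta^2/n$, and $S_jx$ vanishes outside $\{a,b\}$. Tameness then gives $c_1n^2$ rich pairs. In both cases, by \eqref{eq params}, the proportion $\beta$ of rich pairs satisfies $k\beta\geq c_1K/20$.

Call $i\neq i'$ \emph{partners} if the coefficient of $\zeta_i\zeta_{i'}$ in $\xi^TZ\xi$ has modulus at least $2\theta^3/n$. This coefficient is $2(x_{a_{i'}}-x_{b_{i'}})$, where $x=Z(e_{a_i}-e_{b_i})$. If $(a_i,b_i)$ is rich, then a proportion at least $(t_*/2-2)/n\geq t_*/(4n)$ of the pairs in $P_j\setminus\{a_i,b_i\}$ give such a coefficient. By \eqref{eq pairs}, conditionally on a rich value of $(a_i,b_i)$, the index $i$ has fewer than $K/160$ partners with probability $O(1/K)$.

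With probability $1-O(1/(c_1K))$ there are at least $k\beta/2$ rich indices, by \eqref{eq pairs}, and at most $k\beta/4$ of them have fewer than $K/160$ partners, by Markov's inequality. A greedy choice then gives at least $c_1K/320$ disjoint pairs of partners. The Razborov--Viola bound shows that $\P(|\xi^TZ\xi|<\theta^3/n)\leq\epsilon$ for large $K$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm growth} for $c\in(1,\infty\rbrack$]
Fix $\eta\in(0,1/2)$. Choose $\epsilon<\eta$ so small that
\[\sum_{j\geq2}2^j(2\epsilon)^{\eta j/2}<\eta.\]
Then choose $K$ as in Lemma \ref{lem step}, and finally take $\gamma$ small in terms of all these constants.

Put $f_j=\lceil(1-\eta)j\rceil$. We define $\F_j$-measurable integers $R_j$ with $f_j\leq R_j\leq2q$, starting from $R_q=f_q$. Given $R_j=r$ with $j\geq2$, take orthonormal eigenvectors for the $r$ eigenvalues of $S_j$ of least modulus. If $r>f_{j-1}$, split them into blocks of sizes $\lfloor r/2\rfloor$ and $\lceil r/2\rceil$. If $r=f_{j-1}$, keep them as one block. Step $j$ \emph{succeeds} if each block satisfies the inequality in Lemma \ref{lem step}(a). Set
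\[R_{j-1}=\begin{cases}\max(r-1,f_{j-1})&\text{if step $j$ succeeds},\\ r+1&\text{otherwise},\end{cases}\qquad\quad\varphi_j=\log\pi_{R_j}(S_j/\rho).\]
Every block has at least $j/6$ columns. So Lemma \ref{lem border} gives $\varphi_{j-1}\geq\varphi_j-2\sqrt{6n/j}$ whether or not the step succeeds. Summing,
\begin{equation}\label{eq cost}
\varphi_1\geq\varphi_q-10\sqrt\gamma\,n\geq\varphi_q-\eta n.
\end{equation}

Suppose that $R_1>1$, and let $j\geq2$ be least with $R_j=f_j$. Each success among steps $j,\dots,2$ lowers $R$ by one, by the minimality of $j$. If $F$ of these steps fail, then
\[2\leq R_1=f_j-(j-1)+2F,\]
so $F\geq\eta j/2$. Given the past, a step from a tame graph fails with probability at most $2\epsilon$. Our choice of $\epsilon$ therefore gives $\P(R_1>1)\leq\eta+o(1)$. By Lemma \ref{lem step}(b) with $j=1$, with probability at least $1-2\eta-o(1)$,
\begin{equation}\label{eq last}
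\log|\det(S/\rho)|\geq\varphi_1-O(n^{1/3}).
\end{equation}

It remains to estimate $\varphi_q$. Let $\sigma_1\leq\dots\leq\sigma_n$ and $\sigma_1'\leq\dots\leq\sigma'_{n-q}$ be the singular values of $S/\rho$ and $S_q/\rho$. We claim that for a constant $C_1$ depending only on $c$, whp
\begin{equation}\label{eq start}
\sigma_i'\geq e^{-C_1/\gamma}\qquad\text{for all }i>q/2.
\end{equation}
If $c<\infty$, then $\tr M(H_q)^2\leq Cn$ with $C=2+4c$. By \eqref{eq odd}, at most $\gamma n/5$ singular values of $M(H_q)$ are less than $e^{-5C/\gamma}$. Since $J$ has rank one and $\rho$ is bounded, \eqref{eq start} follows. If $c=\infty$, then by \eqref{eq hubs} the graph $H_q$ and the graph induced on $[n-q]$ agree after $o(n)$ vertices are deleted from each. As in Lemma \ref{lem upper}, the spectral distribution of $S_q/\rho$ therefore tends to the semicircle law of variance $1-\gamma$. Thus whp $\sigma_i'\geq\gamma/4$ for $i>q/2$, and \eqref{eq start} holds again.

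Cauchy's interlacing theorem gives $\sigma'_{i+q}\geq\sigma_i$ for $i\leq n-2q$. In the sum $\varphi_q=\sum_{i>f_q}\log\sigma_i'$, use \eqref{eq start} for the at most $2\eta q+1$ terms with $i\leq q+\lceil\eta q\rceil$, and interlacing for the others. If $Q$ is the quantile function of $\nu$, then Lemma \ref{lem upper} gives whp
\[\frac{\varphi_q}n\geq-3C_1\eta+\frac1n\sum_{i=\lceil\eta q\rceil+1}^{n-2q}\log\sigma_i=-3C_1\eta+\int_{\eta\gamma}^{1-2\gamma}\log Q(x)\,dx+o(1).\]
As $\log Q$ is integrable, the integral is at least $\ell-\eta$ for small $\gamma$. With \eqref{eq cost} and \eqref{eq last}, this shows that
\[\P\big(n^{-1}\log|\det(S/\rho)|\geq\ell-(3C_1+3)\eta\big)\geq1-2\eta-o(1).\]
Since $\eta$ is arbitrary, Lemma \ref{lem upper} completes the proof.
\end{proof}

The three parts of Theorem \ref{thm growth} combine into one formula that is uniform in the number of edges.

\begin{theorem}
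For every $\epsilon>0$,
\[\max_{0\leq m\leq\binom n2}\P\Big(\big|\log|\det S(G_{n,m})|-\log(n-1)-nh(v)\big|>\epsilon n\min(v,1)\Big)\to0.\]
\end{theorem}

\begin{proof}
We pass to subsequences as in the proof of Theorem \ref{thm main}. It then suffices to show that $h(c)\sim\frac c2\log3$ as $c\to0$, that $h$ is continuous on $(0,\infty)$, and that $h(c)=\frac12\log(4c/e)+o(1)$ as $c\to\infty$.

Remove from $\mu_c$ the mass $\frac12ce^{-2c}$ that isolated edges place at each of $\pm1$. What remains has mean $0$ and second moment at most $c(1-e^{-2c})\leq2c^2$. Since $\log|1+2x|\leq2x+2x^2$, we get $h(c)\leq\frac12ce^{-2c}\log3+4c^2$. With Lemma \ref{lem upper}, this proves the first claim.

For the other two, let $c_i\to c\in(0,\infty]$. By Theorem \ref{thm growth}(b) we can choose increasing $n_i$ and $m_i=\lfloor c_in_i/2\rfloor$ such that $c_i/n_i\to0$ and $n_i^{-1}\log|\det S(G_{n_i,m_i})|-h(c_i)\to0$ in probability. Now apply Theorem \ref{thm growth} along $(n_i,m_i)$.
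\end{proof}

We have not obtained a rate of convergence in Theorem \ref{thm main}. A failure probability of $o(n^{-2})$, uniformly in $m$, would show that when the edges of the complete graph are inserted in a random order, whp every graph along the way satisfies $|\det S|\geq n-1$. We do not know whether this is true.

\end{document}
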